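# Sharp Rates for Multi-Task Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task weak supervision learns the accuracies of noisy sources that label related tasks, without any ground truth. Ratner et al. bounded the error of this step by $n^{-1/2}$ times a large polynomial in the number of classes and sources. We determine the optimal dependence on the task structure. Assuming three well-conditioned source cliques per task and error probabilities bounded away from zero, we prove matching upper and lower bounds at every instance, beyond a polynomial sample size. For each class, unlabeled data are worth as many labeled points as the true label model would label correctly. On a regular $b$-ary task hierarchy with $r$ classes, we find the minimax rate over the whole range in which the finest accuracies are learnable. It has a phase transition: the labeled rate is attainable exactly when the sources of a task supply more than $\log b$ nats of evidence. Below the threshold, the squared error is larger by a factor $r^{\zeta+o(1)}$, for an explicit $\zeta<1$. Smooth moment estimators of bounded order, such as covariance, triplet and tensor estimators, lose a factor $r^{1-o(1)}$ on both sides of the threshold.

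## 1 Introduction

Weak supervision replaces hand labels with the votes of cheap, imperfect sources. To combine the votes, one must first learn how accurate each source is. Ratner et al. [17] posed this problem for sources that label different, related tasks. Their main result, [17, Theorem 2], shows that a matrix completion estimator recovers the label model parameters $\mu$ from $n$ unlabeled points at rate $n^{-1/2}$. The factor in front is at least $(r-1)d_O^4$, where $r$ counts feasible label vectors and $d_O$ counts observable statistics. Later work obtained the optimal dependence on the number of sources in binary models [10]. To our knowledge, the optimal dependence on the task structure has not been determined.

The main obstacle is that fine-grained classes are rare. Most votes for a rare class are false alarms, so agreements among its own sources carry little signal. Votes on other tasks can identify the points where the class is plausible. The question is how much this cross-task signal is worth, and how to extract it.

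We use the other tasks to *reweight the sample*, and then solve a small moment problem for each class. This gives four results.

First, even without weights, the error is $O(\sqrt{M/n})$ for $M\le d_O$ source cliques. This holds for every $n$, and the constant depends only on the size and conditioning of a single task (Theorem 1a).

Second, with weights, the estimator attains the local minimax rate for every task structure and class balance, beyond a polynomial sample size (Theorems 1b and 2).

Third, we evaluate the rate on $b$-ary hierarchies (Theorem 3). Let $D$ be the Kullback–Leibler evidence supplied by the sources of one task.

| Regime | Minimax $\mathbb E\lVert\hat\mu-\mu\rVert$ | Samples needed for the finest accuracies |
|---|---|---|
| $D>\log b$ | $n^{-1/2}$ | $r$ |
| $D=\log b$ | $(\log r)^{1/4}\,n^{-1/2}$ | $r\sqrt{\log r}$ |
| $D<\log b$ | $r^{\zeta/2+o(1)}\,n^{-1/2}$ | $r^{1+\zeta+o(1)}$ |

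The first row is also the rate with labeled data.

Finally, a better analysis of bounded-order moment estimators could not give these rates. Their root-mean-square error is at least $r^{1/2-o(1)}n^{-1/2}$ for large $n$, in all three regimes (Theorem 4).

## 2 Related Work

*Weak Supervision:* Our setting is that of [17]. For binary Ising label models with cliques of at most three vertices, Fu et al. [10] bound the error of triplet estimators by order $a_{\min}^{-5}m/\sqrt n$, where $m$ is the number of sources and $a_{\min}$ is the smallest accuracy. For independent, non-abstaining sources they obtain the rate $\sqrt{m/n}$ and a matching lower bound. Sala et al. [18] treat multi-resolution sources, and Chen et al. [8] compare labeled and unlabeled data under misspecification.

*Crowdsourcing:* In the single-task Dawid–Skene model [9], Bonald and Combes [5] give minimax bounds for one-coin workers. Zhang et al. [20] attain the labeled rate by a spectral step followed by EM, when the workers are informative enough to recover the labels. Our bounds also cover the case in which almost no label can be recovered.

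*Moments and Efficiency:* Identification from three views is classical; see [1], and [7] for its local use inside a larger model. Our weights are suggested by the missing-information principle [14] and by estimated optimal instruments [16]. Balanov et al. [3] show that moments are nearly efficient in low-signal Gaussian models. Theorem 4 finds the opposite behavior on hierarchies, by a low-degree projection argument in the spirit of [19].

*Paths in Trees:* The threshold $D=\log b$ is known for *detecting* a planted path when the distributions are given [2, 4]. We study estimation of those distributions. The random-walk functional in our rate is familiar from branching processes in random environment [11, 13]. We borrow moment arguments for multiplicative cascades [12, 15] and the relation between entropy and overlap for directed polymers [6]. We prove the forms of these facts that we need.

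## 3 Weak Supervision over a Taxonomy

The following example shows the size of the effect.

**Example 1.** A developer classifies entities into the $r$ equally likely leaves of a binary taxonomy. At each internal node she has $g$ conditionally independent sources. If the entity lies below that node, a source votes for the correct child with probability $0.4$, votes for the other child with probability $0.2$, and otherwise abstains. If the entity lies elsewhere, the source votes for each child with probability $0.2$.

Here $D=0.4\,g\log(4/3)$. With $g\ge7$, she needs only order $r$ unlabeled points to learn the finest accuracies, just as if the points were labeled. With $g=3$, the required number is $r^{1+\zeta+o(1)}$, where $\zeta\approx0.118$.

## 4 Estimating the Multi-Task Label Model

### 4.1 A Cross-Task Weighted Estimator

**Problem Setup.** The task labels $\mathbf Y=(Y_1,\dots,Y_t)$ lie in a feasible set $\mathcal Y$ of size $r$, and each task takes at most $k$ values. As in [17], the class balance $P(\mathbf Y)$ is known and the source graph has singleton separator sets. Thus the sources form $M$ cliques that are independent given $\mathbf Y$. Dependence inside a clique is arbitrary.

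Clique $c$ has joint output $\lambda_c$ in a finite alphabet with at least two symbols, which may include abstentions. Its law depends on $\mathbf Y$ through a task $Y_{s(c)}$. Any function of $\mathbf Y$, including $\mathbf Y$ itself, may be declared a task. Write

$$A_{cj}=P(\lambda_c=\cdot\mid Y_{s(c)}=j),\qquad \pi_{cj}=P(Y_{s(c)}=j).$$

We call $A_{cj}$ a *column* of the confusion matrix $A_c$. No parameters are tied. Sums and minima over $(c,j)$ run over $\pi_{cj}>0$.

The target $\mu$ lists the probabilities $P(\lambda_c=a,\mathbf Y=y)$. Estimates of the columns give an estimate of $\mu$ with Euclidean error

$$\|\hat\mu-\mu\|^2=\sum_{c,j}\nu_{cj}\|\hat A_{cj}-A_{cj}\|^2,\qquad \nu_{cj}=\sum_{y:\,y_{s(c)}=j}P(y)^2\le\pi_{cj}^2.\tag{1}$$

We observe $n$ independent copies of $\lambda=(\lambda_1,\dots,\lambda_M)$.

**Conditions for Identifiability.** We use two conditions.

- **(A1)** Each task that is assigned a clique has three designated *anchor* cliques. The first two have confusion matrices of full column rank, with smallest singular value at least $\sigma$. For each class $j$, there is a known set $E_j$ of outputs of the third that is more likely, by at least $\gamma$, under $j$ than under any other class.
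- **(A2)** Every entry of every $A_c$ is at least $\delta$.

Typically $E_j$ is the event that a source votes for $j$. Appendix A shows that (A1) covers the rank-one setting analyzed in [17].

Together, the conditions bound $k$ and all alphabet sizes by $1/\delta$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend only on $\sigma,\gamma,\delta$.

**Our Approach.** Fix a column $(c,j)$. A *weight* is a function $w\in[0,1]$ of the cliques other than $c$ and the anchors of $s(c)$. Weighting the sample by $w$ changes the class proportions, but leaves the conditional laws of those cliques intact. A good weight therefore makes class $j$ less rare without introducing bias.

Let $X_1,X_2$ be one-hot encodings of the first two anchors, ordered so that $X_2$ does not belong to $c$. Let $Z$ indicate that the third anchor lies in $E_j$, and let $\psi$ be the one-hot encoding of $\lambda_c$. Write $\hat{\mathbb E}$ for the sample mean.

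> **Algorithm 1: Weighted estimation of one column**
>
> **Input:** a sample, a weight $w$, and a level $\tau>0$.
>
> 1. Set $\hat R(x,v)=\frac{\sqrt k}{\sigma}\big\|\hat{\mathbb E}[w(Z-x)X_1X_2^\top]v\big\|+\big|\hat{\mathbb E}[wX_2]^\top v-\tau\big|$.
> 2. Let $(\hat x,\hat v)$ maximize $\tau x-2\hat R(x,v)$ over $x\in[0,1]$ and $\|v\|\le1/\sigma$.
> 3. Return the projection of $\tau^{-1}\hat{\mathbb E}[w\psi X_2^\top]\hat v$ onto the simplex.

Step 2 is a one-dimensional search over convex programs. We use the algorithm in two ways.

- The *unweighted estimator* takes $w=1$ and $\tau=\pi_{cj}$.
- The *two-stage estimator* fits the unweighted estimator on half of the data. It then takes $w$ to be the fitted posterior probability of $Y_{s(c)}=j$, given all the cliques that a weight may use. It runs Algorithm 1 on the other half with $\tau=\frac2{15}\hat{\mathbb E}w^2$.

A posterior with zero denominator is defined arbitrarily. If $\tau=0$ or the sample is empty, we return any probability vector.

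### 4.2 Theoretical Analysis: Scaling with the Task Structure

We first relate estimation to the end model. As in [17, Theorem 1], suppose that the loss lies in $[0,1]$ and that $\mathbf Y$ is independent of the end model's features given $\lambda$.

**Proposition 1.** *Assume (A2). If the end model minimizes the expected noise-aware loss under $\hat\mu$ to within $\epsilon_0$, then its excess risk is at most*

$$\epsilon_0+\Big(\frac8\delta\sum_{c,j}\pi_{cj}\|\hat A_{cj}-A_{cj}\|^2\Big)^{1/2}.$$

It remains to estimate the columns. Let $p_{cj}=P(Y_{s(c)}=j\mid\lambda)$, and define

$$\eta_{cj}=\mathbb E[p_{cj}\mid Y_{s(c)}=j],\qquad V_{cj}=\pi_{cj}\eta_{cj}=\mathbb E p_{cj}^2,\qquad \mathfrak R^2=\frac1n\sum_{c,j}\frac{\nu_{cj}}{V_{cj}}.$$

Thus $\eta_{cj}$ is the recall of labels drawn from the true posterior, and $\pi_{cj}^2\le V_{cj}\le\pi_{cj}$. Let $V_{\min}=\min V_{cj}$.

**Theorem 1.**

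*(a) Under (A1), for every $n$, the unweighted estimator satisfies*

$$\mathbb E\|\hat\mu-\mu\|\le\frac{84\,k}{\sigma^2\gamma}\sqrt{\frac Mn}.$$

*(b) Under (A1) and (A2), if $n\ge2$ and $n/\log n\ge C(M/V_{\min})^2$, the two-stage estimator satisfies*

$$\mathbb E\|\hat A_{cj}-A_{cj}\|^2\lesssim\frac1{nV_{cj}}\quad\text{for all }c,j,\qquad\text{and hence}\qquad \mathbb E\|\hat\mu-\mu\|\lesssim\mathfrak R.$$

Part (b) cannot be improved at any instance.

**Theorem 2.** *Fix a model and a sample size as in Theorem 1(b). Let $\mathcal N$ be the set of models with the same structure and class balance whose columns satisfy $\|A'_{cj}-A_{cj}\|^2\le1/(nV_{cj})$. Then*

$$\inf_{\hat\mu}\ \sup_{A'\in\mathcal N}\ \mathbb E_{A'}\|\hat\mu-\mu(A')\|\asymp\mathfrak R.$$

**Interpreting the Bounds.** With labels, column $(c,j)$ would be estimated from about $n\pi_{cj}$ points. Without labels, the effective number is $n\pi_{cj}\eta_{cj}$. The other tasks affect the rate only through the recall $\eta_{cj}$.

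For a single balanced binary task, $\mathfrak R\asymp\sqrt{M/n}$, so part (a) is optimal in the worst case. Rare classes can make $\mathfrak R$ much smaller.

Combined with Proposition 1, part (b) gives expected excess risk at most $\epsilon_0+C\big(n^{-1}\sum_{c,j}\eta_{cj}^{-1}\big)^{1/2}$. For $t$ balanced binary tasks this is $\epsilon_0+C\sqrt{M/n}$, even when $r=2^t$.

### 4.3 Hierarchical Tasks: A Phase Transition

Let $\mathbf Y$ be uniform on the $r=b^L$ leaves of a complete $b$-ary tree, with $b\ge2$ and $L\ge1$. Each internal node $u$ is a task. Its label is $j\in\{1,\dots,b\}$ if $\mathbf Y$ lies below the $j$th child of $u$, and $0$ (N/A) otherwise. Each task has $g\ge3$ cliques, whose joint output $\lambda_u$ has law $P_{uj}$ given label $j$. The root is given a nominal N/A law, which affects neither the data nor $\mu$. A *leaf column* is a column whose class is a single leaf.

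Fix a *reference model* in which every task has the same laws $P_0,\dots,P_b$. We require it to satisfy (A1) and (A2) with constants $2\sigma,2\gamma,2\delta$. We also require symmetry: each permutation of the children is induced by a permutation of the outputs that preserves $P_0$.

Let $\mathcal H_L$ be the set of models that satisfy (A1) and (A2) and are at least as informative as the reference. This means that, for each $u$ and $j\ge1$, some Markov kernel maps $(P_{u0},P_{uj})$ to $(P_0,P_j)$. The sources may differ from task to task. In this subsection and its proofs, constants may also depend on the reference model.

Let $S_0=0,S_1,\dots$ be a random walk whose steps are distributed as $\log\frac{P_1(\lambda)}{bP_0(\lambda)}$ with $\lambda\sim P_1$. Define

$$Q_L=\mathbb E\Big[\Big(\sum_{i=0}^Le^{-S_i}\Big)^{-1}\Big],\qquad D=\mathrm{KL}(P_1\|P_0),\qquad \varphi(s)=b^{-s}\sum_aP_1(a)^{1+s}P_0(a)^{-s}.$$

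**Theorem 3.** *For all $n$ and $L$,*

$$\inf_{\hat A}\ \sup_{\mathcal H_L}\ \max_{\text{leaf columns}}\mathbb E\|\hat A_{cj}-A_{cj}\|\asymp\min\Big\{1,\sqrt{\frac r{nQ_L}}\Big\}.$$

*For all $n\ge r/Q_L$,*

$$\inf_{\hat\mu}\ \sup_{\mathcal H_L}\ \mathbb E\|\hat\mu-\mu\|\asymp\frac1{\sqrt{nQ_L}}.$$

*The upper bounds also hold in root mean square. Moreover:*

- *if $D>\log b$, then $Q_L\asymp1$;*
- *if $D=\log b$, then $Q_L\asymp(\log r)^{-1/2}$;*
- *if $D<\log b$, then $Q_L=r^{-\zeta+o(1)}$, where $\zeta=-\min_{0\le s\le1}\log_b\varphi(s)\in(0,1)$.*

The upper bound applies Algorithm 1 from the root downward, weighting each task by the votes of its ancestors. This removes the sample-size condition of Theorem 1(b).

Our weights combine votes along an entire path, and some such combination is necessary. An *order-$p$ moment estimator* is a fixed function of the empirical joint laws of all sets of at most $p$ cliques, subject to two requirements:

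- It is differentiable at the population values of the reference model.
- Given exact inputs, it returns the true $\mu$ at the reference model, and also when one leaf column is replaced by $A_{cj}+x(A_{cj}-A_{c0})$ for small $x\ge0$.

In Example 1 these perturbations respect the parameter tying of [17]. Covariance and triplet methods use $p=2$, and three-view tensor methods use $p=3$.

**Theorem 4.** *For $1\le p\le L$, every order-$p$ moment estimator satisfies, at the reference model,*

$$\liminf_{n\to\infty}\ n\,\mathbb E\|\hat\mu-\mu\|^2\ge r\Big(\frac p{CL}\Big)^p.$$

The right side is $r^{1-o(1)}$ whenever $p=o(\log r)$. By Theorem 3, our estimator achieves $O(1)$ above the threshold and $r^{\zeta+o(1)}$ below it.

## 5 Conclusion

The cost of learning a multi-task label model without labels is the inverse recall of the true label model. On hierarchies this cost has a sharp threshold, and bounded-order moments miss the optimal rate by a polynomial factor.

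We have not optimized the dependence on $\sigma,\gamma,\delta$ or the sample-size condition in Theorem 1(b). Our comparisons hold conditioning fixed. Tied models with fewer than three cliques per task are also left open.

## Appendix A: Relation to the Rank-One Model

**Hypotheses.** The proof of [17, Theorem 2] works with a binary latent variable given which the cliques are independent. This is our model with one task and $k=2$. Their identifiability condition, together with finiteness of their bound, requires three cliques whose laws depend on that variable. Distinct probability vectors are linearly independent, so two of these cliques give $\sigma>0$. A better-than-random source in the third gives $\gamma>0$ and fixes the sign.

**Parameters.** As in [17, Appendix A.3.2], $\mu$ consists of joint moments of votes and classes. It does not include the directly observable vote frequencies.

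That paper records indicators of sub-clique values rather than full tables. Lemma 2 below holds for any feature map $\psi$ of norm at most one, if we project onto the convex hull of its range. At most one indicator per sub-clique is nonzero. After rescaling, Theorem 1(a) therefore holds in their coordinates with $M$ replaced by the number of observable cliques, which is at most $d_O$. Under (A2), this change of coordinates affects only constants.

**Size of the earlier bound.** In the notation of [17], $\Sigma_{\mathcal S}\le1$, $\lambda_{\min}(\Sigma_O)\le1$ and $K_O\succeq\Sigma_O^{-1}$. Hence their constants satisfy $a\ge d_O$ and $b\ge1$. Also $\sigma_{\max}(M_\Omega^+)\ge1/\|M_\Omega\|\ge(4d_O)^{-1/2}$. Their bound is therefore at least $(r-1)d_O^4/\sqrt n$.

## Appendix B: Theoretical Results

Section B.1 compares two label models. Section B.2 analyzes Algorithm 1, and Section B.3 proves the general lower bound. Sections B.4 and B.5 treat hierarchies, and Section B.6 treats moment estimators.

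### B.1 Proof of Proposition 1

**Lemma 1.** *Let $P,P'$ be the laws of $(\mathbf Y,\lambda)$ in two models with the same structure and class balance. For any set $\mathcal J$ of cliques,*

$$\mathbb E_P\,\mathrm{TV}\big(P(\mathbf Y\in\cdot\mid\lambda_{\mathcal J}),\,P'(\mathbf Y\in\cdot\mid\lambda_{\mathcal J})\big)\le\|P-P'\|_1\le\sum_{c,j}\pi_{cj}\|A_{cj}-A'_{cj}\|_1.$$

*Proof.* For each value $a$ of $\lambda_{\mathcal J}$,

$$P(a)\,[P(y|a)-P'(y|a)]=[P(y,a)-P'(y,a)]+[P'(a)-P(a)]\,P'(y|a).$$

Summing absolute values and halving gives the first inequality. For the second, condition on $\mathbf Y$ and replace one factor of the product at a time. ∎

Let $\hat P$ be the fitted model. By the independence assumption, the true risk of an end model equals its noise-aware loss under $P$. By Lemma 1, this differs from its noise-aware loss under $\hat P$ by at most $\|\hat P-P\|_1$. So the excess risk is at most $\epsilon_0+2\|\hat P-P\|_1$. Finally, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

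$$\|\hat P-P\|_1^2\le2\sum_{c,j}\pi_{cj}\,\mathrm{KL}(\hat A_{cj}\|A_{cj})\le\frac2\delta\sum_{c,j}\pi_{cj}\|\hat A_{cj}-A_{cj}\|^2.\qquad∎$$

### B.2 Proof of Theorem 1

Fix $(c,j)$ and a weight $w$. Put $\omega_i=\mathbb E[w\mathbf 1\{Y_{s(c)}=i\}]$ and $K=21\sqrt k/(\sigma^2\gamma)$. Note that $\sigma,\gamma\le1$.

Let $\Xi$ be the sum of the Frobenius norms of $\hat{\mathbb E}-\mathbb E$ applied to the four arrays

$$wZX_1X_2^\top,\qquad wX_1X_2^\top,\qquad wX_2,\qquad w\psi X_2^\top.$$

Each array has norm at most $w$, so on a sample of size $n$,

$$\mathbb E\,\Xi^2\le16\,\mathbb Ew^2/n.\tag{2}$$

**Lemma 2.** *On every sample, and for every $\tau\in(0,\omega_j]$, Algorithm 1 satisfies $\|\hat A_{cj}-A_{cj}\|\le K\Xi/\tau$.*

*Proof.* Let $R$ be the population version of $\hat R$. On the feasible set, $|\hat R-R|\le\epsilon:=\sqrt k\,\Xi/\sigma^2$.

**The population objective.** Let $A_1,A_2$ be the matrices of the first two anchors. Put $e_i=\mathbb E[Z\mid Y_{s(c)}=i]$ and $h_i=\omega_i(A_2^\top v)_i$. Conditional independence gives

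$$\mathbb E[w(Z-x)X_1X_2^\top]v=\sum_i(e_i-x)h_iA_{1i},\qquad \mathbb E[wX_2]^\top v=\sum_ih_i,\qquad \mathbb E[w\psi X_2^\top]v=\sum_ih_iA_{ci}.$$

By (A1) and Cauchy–Schwarz,

$$R(x,v)\ge\sum_i|e_i-x|\,|h_i|+\Big|\sum_ih_i-\tau\Big|.\tag{3}$$

If $x\ge e_j$, then $|e_i-x|\ge x-e_j$ for all $i$, and $x-e_j\le1$. So (3) gives

$$R(x,v)\ge\tau(x-e_j).\tag{4}$$

This is also trivially true when $x<e_j$.

Since $\tau\le\omega_j$, there is a vector $v^*$ with $\|v^*\|\le1/\sigma$ for which $h_j=\tau$ and all other $h_i$ vanish. It has $R(e_j,v^*)=0$.

**The maximizer.** Comparing $(\hat x,\hat v)$ with $(e_j,v^*)$ gives

$$\tau(\hat x-e_j)\ge2R(\hat x,\hat v)-4\epsilon.$$

Together with (4), this yields $R(\hat x,\hat v)\le4\epsilon$ and $\hat x\ge e_j-4\epsilon/\tau$.

Suppose that $\epsilon\le\gamma\tau/8$. Then $\hat x-e_i\ge\gamma/2$ for $i\ne j$. At $\hat v$, inequality (3) gives $\sum_{i\ne j}|h_i|\le8\epsilon/\gamma$ and $|\sum_ih_i-\tau|\le4\epsilon$. Hence

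$$\Big\|\sum_ih_iA_{ci}-\tau A_{cj}\Big\|\le4\epsilon+16\epsilon/\gamma.$$

Using the empirical moment in step 3 adds at most $\Xi/\sigma\le\epsilon$, and projection does not increase the error. So the error is at most $21\epsilon/(\gamma\tau)=K\Xi/\tau$.

If instead $\epsilon>\gamma\tau/8$, this bound exceeds $2$ and holds trivially. ∎

**Lemma 3.** *If $0<\mathbb Ew^2\le5\omega_j$, then Algorithm 1 with $\tau=\frac2{15}\hat{\mathbb E}w^2$ has mean squared error $\lesssim1/(n\,\mathbb Ew^2)$.*

*Proof.* Since $w^4\le w^2$, Chebyshev's inequality gives $\hat{\mathbb E}w^2/\mathbb Ew^2\in[\frac12,\frac32]$ except with probability $4/(n\mathbb Ew^2)$. On this event $\mathbb Ew^2/15\le\tau\le\omega_j$, so Lemma 2 and (2) apply. Off this event the error is at most $2$. ∎

**Proof of (a).** Take $w=1$ and $\tau=\pi_{cj}$. By Lemma 2 and (2), each column has mean squared error at most $16K^2/(n\pi_{cj}^2)$. By (1), $\mathbb E\|\hat\mu-\mu\|^2\le16K^2kM/n$. ∎

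**Proof of (b).** Let $q$ be the true posterior probability of $Y_{s(c)}=j$ given the cliques that a weight may use, and put $U=\mathbb Eq^2$. At most four cliques are omitted, so Bayes' rule and (A2) give $p_{cj}\le\delta^{-4}q$. Multiplying by $\mathbf 1\{Y_{s(c)}=j\}$ and taking expectations gives $U\ge\delta^4V_{cj}$.

**First stage.** Let $\hat P$ be the first-stage model, and let $T$ be the sum of the quantities $\Xi$ over all columns in that stage. Lemmas 1 and 2 give

$$\mathbb E(w-q)^2\le\mathbb E|w-q|\le\|\hat P-P\|_1\le K\delta^{-1/2}\,T,$$

where the expectations are over a fresh point.

We have $\mathbb ET\lesssim M/\sqrt n$, and changing one sample point changes $T$ by $O(M/n)$. By McDiarmid's inequality and the condition on $n$, we get $\mathbb E(w-q)^2\le U/4$ except with probability

$$\exp\big(-nV_{cj}^2/(C'M^2)\big)\le1/n.$$

**Second stage.** On that event, Cauchy–Schwarz gives $\omega_j=\mathbb E[wq]\ge U/2$ and $U/4\le\mathbb Ew^2\le9U/4$. Lemma 3, applied conditionally on the first half, gives mean squared error $\lesssim1/(nU)\lesssim1/(nV_{cj})$. The exceptional event contributes at most $4/n$. ∎

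### B.3 Proof of Theorem 2

We use the following form of Assouad's method.

**Lemma 4.** *Let $I$ be a set of columns, and let $\Delta_{cj}$, $(c,j)\in I$, be vectors with zero sum. For $\xi\in\{0,1\}^I$, put $A^\xi_{cj}=A_{cj}+\xi_{cj}\Delta_{cj}$. Suppose that every model $A^\xi$ has entries at least $\delta/2$ and satisfies $nV^\xi_{cj}\|\Delta_{cj}\|^2\le\delta/4$ on $I$. Then every estimator has*

$$\max_\xi\mathbb E_\xi\|\hat\mu-\mu^\xi\|\ge\frac18\Big(\sum_I\nu_{cj}\|\Delta_{cj}\|^2\Big)^{1/2},\qquad \max_\xi\mathbb E_\xi\|\hat A_{cj}-A^\xi_{cj}\|\ge\frac18\|\Delta_{cj}\|.$$

*Proof.* Let $P,P'$ be two of these models that differ only in $\xi_{cj}$, and put $q=P(Y_{s(c)}=j\mid\lambda_{-c})$. Then

$$|P'(\lambda)-P(\lambda)|=P(\lambda_{-c})\,q\,|\Delta_{cj}(\lambda_c)|,\qquad P(\lambda)\ge P(\lambda_{-c})\,\delta/2.$$

By Jensen's inequality, $\mathbb Eq^2\le V^\xi_{cj}$. So the $\chi^2$ divergence between the two laws of $\lambda$ is at most $2V^\xi_{cj}\|\Delta_{cj}\|^2/\delta\le1/(2n)$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$.

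For any vector, its squared distances to the two candidate columns sum to at least $\|\Delta_{cj}\|^2/2$. Hence the mean squared error on this column, averaged over $\xi$, is at least $\|\Delta_{cj}\|^2/8$.

We may project $\hat\mu$ onto the convex hull of the $\mu^\xi$. This hull has diameter $d=(\sum_I\nu_{cj}\|\Delta_{cj}\|^2)^{1/2}$. By (1), the averaged squared error is at least $d^2/8$. The error never exceeds $d$, so its averaged mean is at least $d/8$. The same argument applies to a single column. ∎

Now let $A'\in\mathcal N$. Since $nV_{\min}$ is large, $A'$ satisfies (A1) and (A2) with halved constants. Because $V_{cj}\ge\pi_{cj}^2$, Lemma 1 gives $\|P'-P\|_1\lesssim M/\sqrt n$. Writing $V_{cj}=\mathbb E[p_{cj}\mathbf 1\{Y_{s(c)}=j\}]$ and using Lemma 1 again, we get

$$|V'_{cj}-V_{cj}|\le2\|P'-P\|_1\le V_{cj}/2.$$

So Theorem 1(b), with halved constants, gives the upper bound uniformly on $\mathcal N$.

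For the lower bound, apply Lemma 4 to all columns, with any zero-sum vectors satisfying $\|\Delta_{cj}\|^2=\delta/(8nV_{cj})$. ∎

### B.4 Recall on a Hierarchy

We first prove the estimates of $Q_L$ stated in Theorem 3. We then compare $Q_L$ with the posterior recall.

**The order of $Q_L$.** The sequence $Q_L$ is nonincreasing. The walk has bounded steps with mean $D-\log b$, and $\mathbb Ee^{sS_1}=\varphi(s)$. The steps are not constant, since $P_1\ne P_0$.

*Case $D>\log b$.* By the strong law, $\sum_{i\ge0}e^{-S_i}<\infty$ almost surely. So $\inf_LQ_L>0$.

*Case $D=\log b$.* Let $F_\ell=\mathbb E\log\sum_{i=0}^\ell e^{S_i}$. It lies between $\mathbb ES_\ell^+$ and $\log(\ell+1)+\mathbb E\max_{i\le\ell}S_i$, so $F_\ell\asymp\sqrt\ell$.

Put $z=e^{S_\ell}/\sum_{i<\ell}e^{S_i}$, which is bounded by a constant. Reversing the steps shows that $Q_\ell=\mathbb E[z/(1+z)]$, while $F_\ell-F_{\ell-1}=\mathbb E\log(1+z)$. These are comparable, so $\sum_{\ell=1}^LQ_\ell\asymp\sqrt L$.

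Monotonicity now gives $Q_L\lesssim L^{-1/2}$. For a large constant integer $N$, it also gives $NLQ_L\ge\sum_{L<\ell\le NL}Q_\ell\gtrsim\sqrt L$.

*Case $D<\log b$.* Let $s$ minimize $\varphi$ on $[0,1]$. Since $\varphi(0)=1$ and $\varphi'(0)<0$, we have $s>0$ and $\zeta>0$. Jensen's inequality gives $\varphi(s)\ge e^D/b$, so $\zeta<1$. For the upper bound,

$$Q_L\le\mathbb E\min(1,e^{S_L})\le\varphi(s)^L=r^{-\zeta}.$$

For the lower bound, tilt each step by $e^{sS_1}/\varphi(s)$. Write $\mathbb E^*$ for the tilted expectation and $d$ for the tilted drift. Either $d=0$, or $s=1$ and $d<0$. In both cases,

$$\min_{i\le L}S_i-sS_L\ge-2\max_{i\le L}|S_i-id|.$$

By the inequalities of Jensen and Doob,

$$Q_L\ge\frac{\mathbb Ee^{\min_iS_i}}{L+1}=\frac{\varphi(s)^L}{L+1}\,\mathbb E^*e^{\min_iS_i-sS_L}\ge r^{-\zeta}e^{-C\sqrt L}.$$

**The posterior along a path.** Put $B=\delta^{-g}$ and $\rho_{uj}=P_{uj}(\lambda_u)/P_{u0}(\lambda_u)\in[1/B,B]$. Write $uj$ for the $j$th child of $u$. Define $W_u=1$ at leaves, and $W_u=\frac1b\sum_j\rho_{uj}W_{uj}$ at internal nodes.

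Fix a node $v$ at depth $\ell$. List its ancestors upward as $u_1,\dots,u_\ell$, and let $j_i$ be the branch of $u_i$ that leads to $v$. Put $T_0=0$ and $T_i=\sum_{a\le i}\log(\rho_{u_aj_a}/b)$.

Let $\bar q_v$ be the posterior probability that $\mathbf Y$ lies below $v$, written $\mathbf Y\in v$, given the votes at $u_1,\dots,u_\ell$. When $v$ is a leaf, let $p_v$ be its posterior probability given all votes. Bayes' rule gives

$$\frac1{\bar q_v}=1+\sum_{i=1}^\ell\frac{e^{-T_i}}b\sum_{j\ne j_i}\rho_{u_ij},\qquad \frac1{p_v}=1+\sum_{i=1}^L\frac{e^{-T_i}}b\sum_{j\ne j_i}\rho_{u_ij}W_{u_ij}.\tag{5}$$

**Lemma 5.** *In any model of $\mathcal H_L$, let $q_v$ be the posterior probability of $\mathbf Y\in v$ given the votes at $u_2,\dots,u_\ell$. Then $\mathbb Eq_v^2\gtrsim b^{-\ell}Q_L$.*

*Proof.* We have $\mathbb Eq_v^2=b^{-\ell}\,\mathbb E[q_v\mid\mathbf Y\in v]$. By Bayes' rule and (5),

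$$q_v\ge\bar q_v/B\ge B^{-2}\Big(\sum_{i=0}^\ell e^{-T_i}\Big)^{-1}.$$

Given $\mathbf Y\in v$, the ratios on the path are independent. Fix all but one of them, say $\rho=\rho_{uj}$. The reciprocal sum then has the form $1/(\alpha+\beta/\rho)$ with $\alpha,\beta>0$. Its mean under $P_{uj}$ is

$$\mathbb E_{P_{u0}}\big[\rho^2/(\alpha\rho+\beta)\big].$$

The integrand is convex in $\rho$. By the data-processing inequality, replacing $(P_{u0},P_{uj})$ by $(P_0,P_j)$ cannot increase this mean. After replacing every pair on the path, the mean is $Q_\ell\ge Q_L$. ∎

The next lemma shows that the remaining votes improve leaf recall by at most a constant factor.

**Lemma 6.** *In the reference model of depth $L$, the leaf recall $\eta_L=\mathbb E[p_v\mid\mathbf Y=v]$ satisfies $\eta_L\lesssim Q_L$.*

*Proof.* By symmetry, $\eta_L$ does not depend on $v$. Given $\mathbf Y=v$, the sequence $(T_i)$ has the law of $(S_i)$. The variables $W_{u_ij}$ in (5) are independent of the votes on the path, and are built from independent votes with law $P_0$. Write $W^{(h)}$ for such a variable on a subtree of height $h$. It has mean one.

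If $D>\log b$, the claim follows from $\eta_L\le1$.

**Below the threshold.** Choose $s\in(0,1]$ with $\varphi(s)<1$. For $z_j\ge0$,

$$\Big(\sum_jz_j\Big)^{1+s}\le\sum_jz_j^{1+s}+\sum_jz_j\Big(\sum_{i\ne j}z_i\Big)^s.$$

Apply this with $z_j=\rho_{uj}W_{uj}/b$. In the last sum, bound each $\rho$ by $B$, and then use independence and Jensen's inequality. This gives

$$\mathbb E(W^{(h)})^{1+s}\le\varphi(s)\,\mathbb E(W^{(h-1)})^{1+s}+B^{1+s}.$$

So these moments are bounded in $h$. Since the mean is one, Hölder's inequality gives $\inf_hP(W^{(h)}\ge\frac12)>0$. Hence $\Phi(x)=\sup_h\mathbb Ee^{-xW^{(h)}}$ satisfies $\Phi(1)<1$.

Let $a=1/(Bb)\le\frac12$. The inequality $W_u\ge a(W_{u1}+W_{u2})$ gives $\Phi(x)\le\Phi(ax)^2$; the term $h=0$ is covered because $e^{-x}\le e^{-2ax}$. Therefore $\Phi(a^{-i})\le\Phi(1)^{2^i}$, and

$$\sup_h\mathbb E[1/W^{(h)}]\le\int_0^\infty\Phi(x)\,dx<\infty.$$

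Keep one off-path variable $W_i$ at each level of (5), and set $W_0=1$. By convexity of $1/x$,

$$p_v\le\frac{Bb}{\sum_ie^{-T_i}W_i}\le Bb\,\frac{\sum_ie^{-T_i}/W_i}{\big(\sum_ie^{-T_i}\big)^2}.$$

Taking expectations gives $\eta_L\lesssim Q_L$.

**At the threshold.** Let $H_\ell$ be the KL divergence of the votes in the depth-$\ell$ model from the law under which all tasks vote independently by $P_0$. The corresponding likelihood ratio is $W_{\rm root}$.

Given the votes of the first $\ell$ levels, the next level has likelihood ratio $\Lambda=\sum_up_u\bar\rho_u$. Here $u$ runs over the nodes at depth $\ell$, the $p_u$ are their current posterior probabilities, and $\bar\rho_u=\frac1b\sum_j\rho_{uj}$.

Under $P_0$, the $\bar\rho_u$ are independent with mean one. They have positive variance, because $P_0,\dots,P_b$ are linearly independent by (A1). Since $\Lambda\le B$,

$$\mathbb E_0[\Lambda\log\Lambda]\ge\frac{\mathrm{Var}_0\Lambda}{2B}\gtrsim\sum_up_u^2.$$

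The chain rule therefore gives $H_{\ell+1}-H_\ell\gtrsim\eta_\ell$. By (5), $\eta_\ell$ is nonincreasing, so $L\eta_L\lesssim H_L$.

Finally, $W_{\rm root}=e^{T_L}/p_v$. Given $\mathbf Y=v$ and the votes on the path, its mean is at most $B\sum_ie^{T_L-T_i}$, by (5). Jensen's inequality and reversal of the steps give $H_L\le\log B+F_L\lesssim\sqrt L$. Hence $\eta_L\lesssim L^{-1/2}\asymp Q_L$. ∎

### B.5 Proof of Theorem 3

**The top-down estimator.** Say that a task has *level* $h$ if each of its children has $b^h$ leaves. Give level $h$ its own batch of $\lfloor n/(2(h+1)^2)\rfloor$ points, and process the levels from the root downward.

For the N/A column of a non-root task, use $w=1$ and $\tau=\pi_{c0}\ge\frac12$. For the column of a child $v$, use the fitted version of $q_v$ as the weight, with $\tau=\frac2{15}\hat{\mathbb E}w^2$. This weight involves only tasks that have already been fitted.

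**Upper bound.** Put

$$\varepsilon_h^2=\frac{(h+1)^2\,b^{-h}\,r}{nQ_L}.$$

By Lemma 2, each N/A column has mean squared error $\lesssim(h+1)^2/n\le\varepsilon_h^2$. If a batch is empty, this bound holds trivially for every column at that level.

Call a task at level $h$ *accurate* if all its estimated columns are within $\kappa/(h+1)^2$ of the truth. Let $G_u$ be the event that all strict ancestors of $u$ are accurate.

Choose the constant $\kappa$ small. By (A2) and the convergence of $\sum_h(h+1)^{-2}$, on $G_u$ the fitted likelihood of the ancestors' votes is within a factor $\sqrt2$ of the true one, for every leaf. So for each child $v$ of $u$, we have $q_v/2\le w\le2q_v$. If $u$ has level $h$, then by Lemma 5,

$$\mathbb Ew^2\le2\,\mathbb E[wq_v]=2\omega_j,\qquad \mathbb Ew^2\gtrsim b^hQ_L/r.$$

The batch for $u$ is independent of the earlier batches. Lemma 3 therefore gives, for each column of $u$,

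$$\mathbb E\big[\|\hat A_{cj}-A_{cj}\|^2\,\mathbf 1_{G_u}\big]\lesssim\varepsilon_h^2.$$

By Markov's inequality, the probability that $G_u$ holds but $u$ is inaccurate is $\lesssim(h+1)^4\varepsilon_h^2$. Summing over the possible highest inaccurate ancestors gives

$$P(G_u^c)\lesssim\sum_{h'>h}(h'+1)^4\varepsilon_{h'}^2\lesssim(h+1)^4\varepsilon_h^2.$$

So every column at level $h$ has mean squared error $\lesssim(h+1)^4\varepsilon_h^2$. Taking $h=0$ proves the upper bound for leaf columns.

At each level, the weights $\nu_{cj}$ sum to $g/r$ over the child columns, and to at most $gb^{-h}$ over the N/A columns. By (1),

$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\sum_h\Big(\frac{(h+1)^6b^{-h}}{nQ_L}+\frac{(h+1)^2b^{-h}}n\Big)\lesssim\frac1{nQ_L}.$$

**Lower bound.** Start from the reference model. For each leaf, take its column in the first anchor of its parent, and set

$$\Delta_{cj}=x(A_{cj}-A_{c0}),\qquad x=x_0\min\Big\{1,\sqrt{r/(nQ_L)}\Big\},$$

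where $x_0$ is a small constant. By (A1), $\|\Delta_{cj}\|\asymp x$.

Every model $A^\xi$ lies in $\mathcal H_L$. Conditions (A1) and (A2) hold by the slack in the reference constants. For informativeness, consider the kernel that resamples $\lambda_c$ from $A_{c0}$ with probability $x/(1+x)$. It fixes $A_{c0}$ and maps $A_{cj}+\Delta_{cj}$ to $A_{cj}$.

Given any leaf, at most one perturbed column is in effect. So $P^\xi(y,\lambda)/P(y,\lambda)\in[\frac12,2]$ everywhere. For the column of a leaf $y$, Lemma 6 then gives

$$V^\xi_{cj}=\sum_\lambda\frac{P^\xi(y,\lambda)^2}{P^\xi(\lambda)}\le\frac{8\eta_L}r\lesssim\frac{Q_L}r.$$

Thus Lemma 4 applies when $x_0$ is small. It gives error $\gtrsim x$ on a leaf column.

There are $r$ perturbed columns, each with $\nu_{cj}=r^{-2}$. So the error in $\mu$ is $\gtrsim x/\sqrt r$. For $n\ge r/Q_L$, this is of order $(nQ_L)^{-1/2}$. ∎

### B.6 Proof of Theorem 4

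Fix a leaf $y$ and its column $(c,j)$ as in Section B.5. Let $z$ be the unit vector along $A_{cj}-A_{c0}$. Along the path $A_{cj}+xz$, the parameter $\theta_y=r\langle z,\mu_{c,y}\rangle$ has derivative one. Put $\hat\theta_y=r\langle z,\hat\mu_{c,y}\rangle$.

**Linearization.** By the delta method, $\sqrt n(\hat\theta_y-\theta_y)$ converges in law to $N(0,\mathrm{Var}f)$, where $f(\lambda)$ is a sum of functions of at most $p$ cliques each. Hence $\liminf n\,\mathbb E(\hat\theta_y-\theta_y)^2\ge\mathrm{Var}f$.

Exactness along the path gives $\frac d{dx}\mathbb E_xf=1$ at $x=0$. Define $G(\lambda_{-c})=\sum_az(a)f(a,\lambda_{-c})$. The derivative equals $r^{-1}\mathbb E[G\mid\mathbf Y=y]$, so $\mathbb E[G\mid\mathbf Y=y]=r$.

The entries of $z$ sum to zero, so Cauchy–Schwarz and (A2) give $\delta G^2\le\mathrm{Var}(f\mid\mathbf Y,\lambda_{-c})$. Therefore $\mathrm{Var}f\ge\delta\,\mathbb EG^2$.

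**Low-degree projection.** Fix any leaf $y'$. The laws of the votes given $y$ and given $y'$ are product measures that differ in at most $N=2gL$ cliques. Their likelihood ratio is $\prod_i(1+\chi_i)$. Under $y'$, the $\chi_i$ are independent, with mean zero and variance at most $1/\delta$.

The function $G$ is orthogonal to every product of more than $p$ of the $\chi_i$. By Cauchy–Schwarz,

$$r^2\le\mathbb E[G^2\mid\mathbf Y=y']\sum_{i\le p}\binom Ni\delta^{-i}\le\mathbb E[G^2\mid\mathbf Y=y']\Big(\frac{eN}{p\delta}\Big)^p.$$

Averaging over $y'$ gives $\mathrm{Var}f\ge\delta r^2\big(p\delta/(eN)\big)^p$.

**Summing over leaves.** We have $\|\hat\mu-\mu\|^2\ge r^{-2}\sum_y(\hat\theta_y-\theta_y)^2$. Summing the bound over the $r$ leaves proves the theorem. ∎
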